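\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newenvironment{pf}{\noindent{\bf Proof: }}{\hfill$\blacksquare$\par\medbreak}
\numberwithin{equation}{section}

\begin{document}
\title{A short proof of the Amblard--Girard characterization\\
of extended FGM copulas}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Amblard and Girard determined when
$uv+\theta(\max(u,v))\phi(u)\phi(v)$ is a copula, for continuously
differentiable functions $\theta\not\equiv0$ and $\phi$, the zeros of $\phi$
being isolated. We give a short proof of their theorem which treats necessity
and sufficiency together and relies only on the mean value theorem. Their two
inequalities are shown to be the sign conditions on the slope and on the jump
of a univariate function. The same computation gives the singular component
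of the copula. As an application, we show that Spearman's Rho can fall below
$-3/4$, the lower bound announced for this family.
\end{abstract}

\section{Introduction}

Let $I=[0,1]$. A function $C:I^2\to\mathbb R$ is called a copula when
\begin{itemize}
\item[(P1)] $C(t,0)=C(0,t)=0$ for every $t\in I$,
\item[(P2)] $C(t,1)=C(1,t)=t$ for every $t\in I$,
\item[(P3)] $C(u_2,v_2)-C(u_2,v_1)\geq C(u_1,v_2)-C(u_1,v_1)$ whenever
$u_1\leq u_2$ and $v_1\leq v_2$ in $I$.
\end{itemize}
These are the functions which, by Sklar's Theorem~\cite{Sklar}, link a
bivariate distribution to its margins. When a new family is proposed, the
boundary conditions are usually immediate, and the work lies in checking (P3).

The Farlie--Gumbel--Morgenstern (FGM) copulas $uv+\theta u(1-u)v(1-v)$,
$|\theta|\leq1$, can describe only weak dependence. A wider model is
\begin{equation}
\label{eqconst}
uv+\theta\phi(u)\phi(v),
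\end{equation}
where $\phi$ is a function and $\theta$ is still a constant, see~\cite{AG02}.
Its non-symmetric version is characterized in~\cite{RU} and represented as a
Bernoulli mixture in~\cite{BW}. Amblard and Girard~\cite{AG09} let $\theta$
vary as well:
\begin{equation}
\label{eqdef}
C_{\theta,\phi}(u,v)=uv+\theta(\max(u,v))\phi(u)\phi(v).
\end{equation}
Such copulas may put mass on the diagonal, like those of Durante~\cite{Dur}.
Related perturbations, with the product $uv$ replaced by other copulas, are
considered in~\cite{DFU}.

The main theorem of~\cite{AG09}, its Theorem~1, characterizes the smooth
pairs $(\theta,\phi)$ for which (\ref{eqdef}) is a copula. It is proved there
by working on rectangles. Necessity is obtained from two limiting arguments,
one off the diagonal and one on it. For sufficiency, three positions of the
rectangle are distinguished, rectangles crossing the diagonal are dissected,
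and the mass of a diagonal square is bounded from below by combining two
integral inequalities.

The proof given here replaces all these steps with one chain of equivalences.
Property (P3) means that $v\mapsto\partial C_{\theta,\phi}(u,v)/\partial u$
is non-decreasing. This function has two smooth pieces and one jump, and the
inequalities of the theorem state that its slope and its jump are
non-negative. No dissection, integration or estimate is needed.

The idea of testing (P3) on a partial derivative is not new. The monotonicity
of the partial derivatives of a copula is classical (\cite{Nelsen},
Theorem~2.2.7). Durante and Jaworski~\cite{DJ} give a general
characterization of copulas in terms of Dini derivatives, and Dini
derivatives are used in~\cite{FU} to reprove the characterization of
Archimedean copulas. Our contribution is to observe that, for~(\ref{eqdef}),
an elementary instance of this idea yields the whole theorem. That instance
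is proved below, and none of the results just cited is used. We did not have
access to the full texts of~\cite{DFU,DJ}, so the step-by-step comparison
above concerns~\cite{AG09} only.

The theorem is stated and proved in Section~\ref{secdef}, where the singular
component is also derived. The other two sections are complements.
Section~\ref{secrho} gives a counterexample to the lower bound on Spearman's
Rho stated in~\cite{AG09}, and Section~\ref{secsub} deals with some
sub-families in which $\theta$ is unbounded at the origin.

\section{Definition and basic properties}
\label{secdef}

We keep the assumptions of~\cite{AG09}:
\begin{itemize}
\item[(H)] $\theta,\phi:I\to\mathbb R$ are continuously differentiable, the
zeros of $\phi$ are isolated, and $\theta\not\equiv0$.
\end{itemize}
Write $\psi=\theta\phi$ and $C=C_{\theta,\phi}$, so that
\begin{equation}
\label{eqpsi}
C(u,v)=uv+\phi(\min(u,v))\,\psi(\max(u,v)).
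\end{equation}
Under (H), the set $\{\phi\neq0\}$ is dense in $I$. It therefore meets the
non-empty open set $\{\theta\neq0\}$, and $\psi\not\equiv0$.

\begin{theo}[Amblard and Girard]
\label{theomain}
Under {\rm (H)}, $C_{\theta,\phi}$ is a copula exactly when the four
conditions below hold:
\begin{itemize}
\item[\rm(a)] $\phi(0)=0$,
\item[\rm(b)] $\theta(1)\phi(1)=0$,
\item[\rm(c)] $\phi'(u)(\theta\phi)'(v)\geq-1$ whenever $0<u\leq v<1$,
\item[\rm(d)] $\theta'\leq0$ on $(0,1)$.
\end{itemize}
\end{theo}

\begin{pf}
Recall that, by the mean value theorem, a continuous function on an interval,
differentiable outside a finite set, is non-decreasing if and only if its
derivative is non-negative outside that set.

\smallskip\noindent
1. The function $C$ is symmetric, with $C(0,t)=\phi(0)\psi(t)$ and
$C(t,1)=t+\phi(t)\psi(1)$. Since $\psi\not\equiv0$ and $\phi\not\equiv0$,
(P1) is equivalent to (a), and (P2) to (b).

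\smallskip\noindent
2. For $u\in(0,1)$ and $v\in I\setminus\{u\}$, let
\begin{equation}
\label{eqF}
F_u(v):=\frac{\partial C}{\partial u}(u,v)=
\begin{cases}
v+\psi'(u)\phi(v)&\text{if } v<u,\\
v+\phi'(u)\psi(v)&\text{if } v>u.
\end{cases}
\end{equation}
Property (P3) says that, for all $v_1<v_2$ in $I$, the continuous function
$u\mapsto C(u,v_2)-C(u,v_1)$ is non-decreasing on $I$. Its derivative at
$u\notin\{0,v_1,v_2,1\}$ is $F_u(v_2)-F_u(v_1)$. Hence (P3) holds if and only
if, for every $u\in(0,1)$, $F_u$ is non-decreasing on $I\setminus\{u\}$.

\smallskip\noindent
3. In turn, $F_u$ is non-decreasing if and only if the slope of its two
pieces and the jump between them are non-negative. By~(\ref{eqF}), these are
\begin{align}
c(u,v)&:=F_u'(v)=1+\phi'(\min(u,v))\,\psi'(\max(u,v)),\label{eqslope}\\
j(u)&:=F_u(u^+)-F_u(u^-)=(\phi'\psi-\psi'\phi)(u)=-\theta'(u)\phi^2(u).
\label{eqjump}
\end{align}
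Thus (P3) is equivalent to having (c) for $u<v$ and (d) on the dense set
$\{\phi\neq0\}$. As $\phi'$ and $\theta'$ are continuous, these conditions
are equivalent to (c) and (d) in full.
\end{pf}

\noindent In probabilistic terms, if $(U,V)$ has distribution function $C$,
then $F_u$ is the distribution function of $V$ given $U=u$. Condition (c)
concerns its density, and condition (d) its atom at $u$. The quantities $c$
and $j$ also appear in Proposition~1 of~\cite{AG09}, where they come from a
separate computation made after the theorem. That proposition is now a
by-product of the proof.

\begin{prop}
\label{propsing}
Assume {\rm (H)} and {\rm (a)--(d)}. For all $(u,v)\in I^2$,
$$
C_{\theta,\phi}(u,v)=\int_0^u\!\!\int_0^v c(s,t)\,dt\,ds
+\int_0^{\min(u,v)}j(s)\,ds.
$$
The first term is the absolutely continuous component of $C_{\theta,\phi}$,
and the second is its singular component.
\end{prop}

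\begin{pf}
Let $s\in(0,1)$. By (a), $F_s(0)=0$, so that
$F_s(v)=\int_0^vc(s,t)\,dt+j(s){\bf 1}_{\{s<v\}}$ for $v\neq s$. Since
$C(\cdot,v)$ is continuous, piecewise continuously differentiable and zero at
the origin, $C(u,v)=\int_0^uF_s(v)\,ds$, which gives the formula. Its last
term is the distribution function of the image of the measure $j(s)\,ds$
under $s\mapsto(s,s)$, and this image is carried by the diagonal.
\end{pf}

\section{Measures of association}
\label{secrho}

Let $\Phi(v)=\int_0^v\phi(u)\,du$. By symmetry, Spearman's Rho of a copula of
the form~(\ref{eqpsi}) is
\begin{equation}
\label{eqrho}
\rho_{\theta,\phi}=12\int_0^1\!\!\int_0^1\big(C(u,v)-uv\big)\,du\,dv
=24\int_0^1\psi(v)\Phi(v)\,dv.
\end{equation}
The abstract and Propositions~5 and~6 of~\cite{AG09} state that
$\rho_{\theta,\phi}\geq-3/4$ throughout the family. Theorem~\ref{theomain}
can be used to disprove this bound.

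\begin{prop}
\label{proprho}
There are copulas $C_{\theta,\phi}$ satisfying {\rm (H)} whose Spearman's Rho
is arbitrarily close to $-47/54$, and hence smaller than $-3/4$.
\end{prop}

\begin{pf}
1. Let $\phi_0(t)=\min(t,(1-t)/2)$ for $t\in\mathbb R$, fix
$0<\varepsilon<1/6$, and define on $I$
$$
\phi(t)=\frac1{2\varepsilon}\int_{t-\varepsilon}^{t+\varepsilon}\phi_0(s)\,ds,
\qquad \psi(t)=-2\phi(1-t).
$$
The function $\phi$ is concave and continuously differentiable, agrees with
$\phi_0$ outside $(1/3-\varepsilon,1/3+\varepsilon)$, and is positive on
$(0,1)$. In particular, $\phi(0)=\phi(1)=0$ and $r(t):=\phi(t)/t$ is positive
and non-increasing on $(0,1)$, with $r=1$ near $0$. The quotient
$\theta=\psi/\phi$ is continuously differentiable on $(0,1)$ and satisfies
$$
\theta(t)=-1/r(t)\ \text{ on }(0,1/2],\qquad
\theta(t)=-4r(1-t)\ \text{ on }[1/2,1).
$$
It is thus non-increasing, equal to $-1$ near $0$ and to $-4$ near $1$.
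Extending it to $I$ by continuity, we obtain (H), (a), (b) and (d). Moreover,
$\phi'$ takes values in $[-1/2,1]$ and $\psi'$ in $[-1,2]$, which gives (c).
By Theorem~\ref{theomain}, $C_{\theta,\phi}$ is a copula.

\smallskip\noindent
2. As $\varepsilon\to0$, $\psi(v)$ tends uniformly to $-\min(v,2(1-v))$, and
$\Phi(v)$ tends uniformly to $v^2/2$ on $[0,1/3]$ and to $1/6-(1-v)^2/4$ on
$[1/3,1]$. Splitting the integral in~(\ref{eqrho}) at $1/3$ and $2/3$, we get
$$
\rho_{\theta,\phi}\longrightarrow
-24\left(\frac1{648}+\frac{23}{1296}+\frac{11}{648}\right)=-\frac{47}{54},
$$
as claimed.
\end{pf}

\noindent The argument of~\cite{AG09} replaces $\theta$ with the constant
$\theta(1)$ and then applies the bound known for the copulas~(\ref{eqconst}).
However, this replacement need not produce a copula. In the example above,
$\theta(1)=-4$ and $\phi'=1$ near $0$, so (c) would fail. We do not claim
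that $-47/54$ is the infimum over the family.

\section{Sub-families and examples}
\label{secsub}

In several examples of~\cite{AG09}, $\theta$ is unbounded near $0$, so that
(H) does not hold. The proof of Theorem~\ref{theomain} covers them too,
because it uses derivatives only on $(0,1)$ and, at the endpoints, only the
continuity of $\phi$ and $\psi$. More precisely, let $\phi$ be as in (H), let
$\theta\not\equiv0$ be continuously differentiable on $(0,1]$, and suppose
that $\psi=\theta\phi$ extends continuously to $0$. With $C$ defined
by~(\ref{eqpsi}), Theorem~\ref{theomain} and its proof remain valid as
written.

\medskip\noindent{\bf Examples.} Take $\phi(t)=t$ and $0<\alpha\leq1$. In
both cases below, (a) and (b) are immediate, and the slope~(\ref{eqslope})
and the jump~(\ref{eqjump}) are non-negative.

\smallskip
1. The choice $\theta(t)=t^{-\alpha}-1$ gives the Cuadras--Aug\'e
copula~\cite{CA}, $C(u,v)=\min(u,v)\max(u,v)^{1-\alpha}$, for which
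$$
c(u,v)=(1-\alpha)\max(u,v)^{-\alpha},\qquad j(u)=\alpha u^{1-\alpha}.
$$

2. The choice $\theta(t)=\alpha(1/t-1)$ gives the mixture
$C(u,v)=\alpha\min(u,v)+(1-\alpha)uv$, for which $c(u,v)=1-\alpha$ and
$j(u)=\alpha$.

\end{document}
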